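# Optimal PAC-MDL bounds, with no need to hide the split

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-MDL bound of Blum and Langford turns a short description of the labels into a guarantee on test error, provided that the decoder cannot tell training examples from test examples. We determine the best guarantee that any prediction rule can extract from such a description, up to a polynomial factor in the confidence parameter. With training and test sets of equal size, it asymptotically halves the realizable PAC-MDL bound. We also remove the restriction on the decoder. For $O(\log(m/\delta))$ additional bits, the same guarantee holds when the decoder knows the split and reconstructs only the $m$ training labels.

> *Keep it safe, and keep it secret!*
> – J.R.R. Tolkien (advice we will not follow)

## 1 Introduction

Occam's razor [3] says that a short hypothesis which fits the training data can be trusted on new data. Blum and Langford [2] asked whether this remains true when the short message is not a hypothesis. Alice holds $m$ labeled examples, Bob holds the same examples without labels, and Alice sends a string $\sigma$ from which Bob recovers most of the labels. If $\sigma$ is short, can Alice predict?

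Their answer uses a modified game. Bob receives the training examples mixed with $n$ test examples, is not told which are which, and must label all of them. Their Theorem 6 bounds his test error by inverting a hypergeometric tail. When he makes no training errors, it implies that with probability $1-\delta$ his test error rate is at most

$$\frac{|\sigma|\ln 2+\ln(1/\delta)}{n\ln(1+m/n)}. \tag{1}$$

We improve this theorem in three ways.

1. **A smaller bound.** From the same information, Alice can produce labels with a better guarantee (Theorem 3). In the realizable case its leading term is $|\sigma|/(2m)$, for every $n$.
2. **A weaker assumption.** Bob may know the split, and need not see or label any test example. This costs $O(\log(m/\delta))$ bits (also Theorem 3).
3. **A matching lower bound.** At every description length, training error and confidence level, no prediction rule beats the first guarantee by more than a polynomial factor in $\delta$ (Theorem 5).

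### 1.1 Relation to earlier bounds

Later transductive and information-theoretic bounds [1, 4, 8, 12, 17] allow stochastic predictions and more refined complexity terms. They retain a symmetry requirement: the prior must not distinguish the training sample from a test or ghost sample. Bounds for data-dependent hypothesis classes [10, 18] need a smoothness or stability condition, or pay for the classes that other samples would have produced. We place no condition on the decoder, and the bound involves only the description of the observed sample.

When the split is hidden, our *leading term* is already available from online learning. Haussler, Kearns and Schapire [14] obtain half a mistake per bit in a Bayesian setting. Cesa-Bianchi et al. [6] give the lossy version for prediction with experts, and Filmus et al. [9] study the optimal online bound. Online-to-batch conversion [5] carries these rates over to independent examples. What we add in this case is the optimal tail exponent, which the usual conversion misses (Section 5.2). As far as we know, the guarantee for a decoder that knows the split is new.

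The proof borrows several ideas:

- exponential weights [6];
- prediction from a randomly revealed subset of the labels [15];
- Gallager's device of raising a union bound to a power $\rho\le1$ [11];
- the pointwise converse for lossy compression, as in Kontoyiannis [16].

### 1.2 Stating the bound

Our bound concerns labels computed by Alice, which may differ from those decoded by Bob. This change is unavoidable. For Bob's labels, Theorem 7 of [2] shows that the PAC-MDL bound is nearly tight. Moreover, a decoder that knows the split can do anything at all on the test set. As in [2], we ignore computational cost.

## 2 The setup

Labels are binary. Alice receives $m\ge1$ labeled training examples and $n\ge1$ unlabeled test examples, all drawn independently from a distribution $D$. Put $N=m+n$.

Sort the examples by their unlabeled parts, breaking ties at random. Let $\omega$ be the sorting permutation, $T\subseteq\{1,\dots,N\}$ the set of training positions, and $y\in\{0,1\}^N$ the labels in sorted order. Given the sorted labeled list, $\omega$ is uniform, and so $T$ is a uniform subset of size $m$.

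We consider two kinds of description language.

- In a **blind** language, Bob decodes a string into a labeling of all $N$ positions, using only the sorted unlabeled list. This is the game of [2].
- In an **open** language, Bob may also use $\omega$, and need only label the training positions. This includes every blind language, and every language whose strings represent arbitrary functions $X^m\to\{0,1\}^m$.

Let $a(\sigma)$ be the number of training errors in the labeling decoded from $\sigma$. We consider strings of length at most $m$, since $m$ bits suffice to send the labels outright. We use only the fact that there are at most $2^k$ strings of length $k$. A prior $P$ can therefore be accommodated by reading $|\sigma|$ as $\lceil\log_2(1/P(\sigma))\rceil$.

A **prediction rule** is a randomized map from Alice's data to labels for the test set. It may depend on the language and on $\delta\in(0,1)$, but not on $D$. Let $M$ be its number of test errors. Throughout,

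$$\eta=\frac{\delta}{2(m+1)^3},\qquad L=\ln\frac1\eta,\qquad
K_k=\begin{cases}2^k&\text{for a blind language,}\\ 2^k/\eta&\text{for an open language.}\end{cases}$$

We write $\mathrm{Bin}(r,p)$ for a binomial random variable and $\mathrm{kl}$ for binary relative entropy in nats.

## 3 Realizable Case

We first state the result for lossless descriptions, where it is easiest to compare with (1).

**Theorem 1** *(Realizable bound).* For every blind or open language there is a prediction rule with the following property. For every $D$, with probability at least $1-\delta$, all $\sigma$ with $a(\sigma)=0$ and all $\rho\in(0,1]$ satisfy

$$\frac Mn\le\frac{\rho\ln K_{|\sigma|}+L}{n\ln\left(1+\frac{2m}{n}(1-2^{-\rho})\right)}.$$

*Proof.* Apply Theorem 3 and inequality (2) below with $a=0$, and let $\beta\to0$. □

### 3.1 Comparison to standard bounds: qualitative results

For a blind language, $\rho=1$ gives (1) with $L$ in place of $\ln(1/\delta)$. The gain comes from smaller $\rho$.

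Fix $m/n$ and suppose $L\ll|\sigma|\ll m$. Letting $\rho$ tend slowly to zero gives an error rate of $(1+o(1))|\sigma|/(2m)$ for both kinds of language. This improves on (1) by a factor tending to

$$\frac{2\ln2\cdot(m/n)}{\ln(1+m/n)}.$$

The factor always exceeds $2\ln2$, equals $2$ when $n=m$, and is unbounded as $m/n$ grows.

The gain also appears at moderate sizes. Take a blind language with $m=n=10^4$, $|\sigma|=2000$ and $\delta=0.05$. Then (1) is about $0.200$, while Theorem 1 with $\rho=0.15$ gives $0.133$.

### 3.2 VC bounds

In an open language, Alice can index the labelings that a class induces on the training set alone. If there are $G$ of them, she sends $\lceil\log_2G\rceil$ bits. Theorem 1 thus applies to the observed number of labelings, however many the class induces on other samples. For a class of known VC dimension, specialized learners [13] avoid the logarithm that results from bounding $G$ by Sauer's lemma.

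## 4 The Agnostic Case

The bound is governed by a simple experiment. Each example is, with probability $\epsilon$, labeled by a fair coin, and otherwise has an obvious label. Any rule then makes at least $\mathrm{Bin}(n,\epsilon/2)$ test errors. Even so, one of $K$ random guesses may happen to fit the training labels with at most $a$ errors. The next quantity is an exponential bound on the chance that such a fit occurs together with $b$ errors on the coin-labeled test examples.

**Definition 2.** For $\rho\in(0,1]$, $\beta\in(0,1)$ and $z>1$, put

$$\gamma=\left(\frac{1+\beta}2\right)^{\rho},\qquad \zeta=\frac{1+z}2,\qquad
\Lambda=\max_{0\le\epsilon\le1}(1-\epsilon+\epsilon\gamma)^m(1-\epsilon+\epsilon\zeta)^n.$$

For $K\ge1$, define

$$\mathrm{Coin}(a,b,K)=\inf_{\rho,\beta,z}\ (K\beta^{-a})^\rho\, z^{-b}\,\Lambda.$$

Let $b^*(a,K)$ be the largest $b\in\{0,\dots,n\}$ with $\mathrm{Coin}(a,b,K)\ge\eta$.

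This is well defined because $\mathrm{Coin}(a,0,K)\ge1$. Note that Coin is nondecreasing in $a$ and $K$, and nonincreasing in $b$.

Choosing $z=1+\frac{2m}n(1-\gamma)$ makes $n(\zeta-1)=m(1-\gamma)$, so $1+x\le e^x$ gives $\Lambda=1$. Hence, for all $\rho$ and $\beta$,

$$b^*(a,K)\le\frac{\rho\left(\ln K+a\ln\frac1\beta\right)+L}{\ln\left(1+\frac{2m}n(1-\gamma)\right)}. \tag{2}$$

Here is the main result.

**Theorem 3** *(Optimal PAC-MDL bound).* For every blind or open language there is a prediction rule such that, for every $D$, with probability at least $1-\delta$,

$$\forall\sigma:\qquad M\le b^*\big(a(\sigma),K_{|\sigma|}\big).$$

The proof separates fitting the training labels from predicting the test labels. A **forecaster** with parameter $\beta$ scans the positions $1,\dots,N$. At position $i$ it produces two numbers

$$u_i(0),u_i(1)\in[\beta,1],\qquad u_i(0)+u_i(1)=1+\beta,$$

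using only $T\cap\{1,\dots,i-1\}$ and the labels at those positions. We require it to be defined for sets $T$ of every size. Its **score** is $Z=\prod_{i\in T}u_i(y_i)$.

**Lemma 4.** Fix $\rho,\beta,z$. For every forecaster there is a prediction rule such that, for every fixed $y\in\{0,1\}^N$,

$$\mathbf E\left[Z^\rho z^M\right]\le\sqrt{8m}\,\Lambda.$$

The expectation is over the uniform $m$-subset $T$ and the rule's randomness.

*Proof.* Let $\epsilon$ attain the maximum defining $\Lambda$, and set

$$s=\frac{m}{N(1-\epsilon+\epsilon\gamma)},\qquad t=\frac{n}{N(1-\epsilon+\epsilon\zeta)}.$$

Put $A_0=s+t$ and $A_1=s\gamma+t\zeta$. Then $(1-\epsilon)A_0+\epsilon A_1=1$. The logarithm of the function being maximized has derivative $N(A_1-A_0)$ at $\epsilon$. So an interior maximum gives $A_0=A_1=1$, a maximum at $0$ gives $A_1\le A_0=1$, and a maximum at $1$ gives $A_0\le A_1=1$. In all cases,

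$$s+t\le1,\qquad s\gamma+t\zeta\le1. \tag{3}$$

Define $c_i(v)=1-t-s\,u_i(v)^\rho$, which is nonnegative by (3). Concavity of $u\mapsto u^\rho$ and (3) give

$$c_i(0)+c_i(1)\ge2(1-t-s\gamma)\ge2t(\zeta-1)=t(z-1)>0.$$

At each test position $i$, the rule independently predicts $1$ with probability $c_i(0)/(c_i(0)+c_i(1))$. Its error probability there is $r_i=c_i(y_i)/(c_i(0)+c_i(1))$. Thus $t(z-1)r_i\le c_i(y_i)$, that is,

$$s\,u_i(y_i)^\rho+t\big(1+(z-1)r_i\big)\le1. \tag{4}$$

For fixed $y$, both terms in (4) depend only on $T\cap\{1,\dots,i-1\}$. Sum over whether $N\in T$, then over whether $N-1\in T$, and so on. Applying (4) each time gives

$$\sum_{T\subseteq\{1,\dots,N\}}\ \prod_{i\in T}s\,u_i(y_i)^\rho\ \prod_{i\notin T}t\big(1+(z-1)r_i\big)\le1.$$

A term with $|T|=m$ equals $s^mt^n\,\mathbf E[Z^\rho z^M\mid T]$. Dropping the other terms, we get

$$\mathbf E[Z^\rho z^M]\le\frac1{\binom Nms^mt^n}=\frac{\Lambda}{\binom Nm(m/N)^m(n/N)^n}.$$

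The last denominator is at least $\sqrt{N/(8mn)}$ [7, Lemma 17.5.1], and hence at least $1/\sqrt{8m}$. □

*Proof of Theorem 3.* Fix the sorted unlabeled list and a pair $(a,k)\in\{0,\dots,m\}^2$. Say that a rule *fails* if some string of length $k$ has at most $a$ training errors, and yet $M>b^*(a,K_k)$. We will construct a rule $R_{a,k}$ whose failure probability is at most $(1+\sqrt{8m})\eta$ for every $y$.

If $b^*(a,K_k)=n$, any rule will do. Otherwise put $b=b^*(a,K_k)+1$ and choose $\rho,\beta,z$ with $(K_k\beta^{-a})^\rho z^{-b}\Lambda<\eta$. By Lemma 4 and Markov's inequality, every forecaster yields a rule satisfying

$$\Pr\left(Z\ge\beta^a/K_k\ \text{ and }\ M\ge b\right)\le\sqrt{8m}\,\eta\qquad\text{for every }y. \tag{5}$$

*Blind languages.* The strings of length $k$ decode to a list of at most $2^k$ labelings that does not depend on $T$. We may assume the list is nonempty. Let $W_i$ be the average, over this list, of $\beta$ raised to the number of errors on $T\cap\{1,\dots,i-1\}$. Let $u_i(v)$ be the factor by which $W_i$ would be multiplied if $i$ were a training position with label $v$.

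This is a forecaster, and its score telescopes to $Z=W_{N+1}$. If some labeling in the list has at most $a$ training errors, then $Z\ge\beta^a/2^k$. So (5) bounds the failure probability.

*Open languages.* Now the list depends on $\omega$, including the positions not yet scanned, so it cannot be used to build a forecaster. Instead, suppose for the moment that $y$ is drawn from a known distribution $\pi$, independently of $\omega$. We build a forecaster from $\pi$ alone and show that it competes with every list.

Let $p_i(v)$ be the conditional probability under $\pi$ that $y_i=v$, given the labels on $T\cap\{1,\dots,i-1\}$. Use $1/2$ if those labels have probability zero. Let $u_i(v)$ be $(1+\beta)p_i(v)$, clipped to $[\beta,1]$. One of the two values is clipped from below exactly when the other is clipped from above, so their sum remains $1+\beta$.

We claim that, for either guess $g\in\{0,1\}$,

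$$\sum_{v}p_i(v)\,\frac{\beta^{\mathbf 1[v\ne g]}}{u_i(v)}\le1. \tag{6}$$

Without clipping, the sum equals $1$. With clipping, we may assume by symmetry that $p=p_i(1)<\beta/(1+\beta)$, so that $u_i(1)=\beta$ and $u_i(0)=1$. For $g=0$ the sum is $(1-p)+p=1$. For $g=1$ it is $\beta+p(1-\beta^2)/\beta\le1$. This proves (6).

Now fix $\omega$. This fixes $T$ and the labeling decoded from each string $\sigma$, leaving only $y$ random. Applying (6) at the successive training positions gives

$$\mathbf E_{y\sim\pi}\left[\beta^{a(\sigma)}/Z\right]\le1.$$

By Markov's inequality, the probability that $a(\sigma)\le a$ and $Z<\beta^a/K_k$ is at most $1/K_k=\eta2^{-k}$. Sum this over the strings of length $k$, average over $\omega$, and add (5). We conclude that for every $\pi$, some rule has failure probability at most $(1+\sqrt{8m})\eta$ on average over $y\sim\pi$.

To remove $\pi$, consider the zero-sum game in which one player chooses $y$ and the other chooses a map from $\omega$ and the training labels to test labels. The payoff is the probability of failure over $\omega$. Both players have finitely many strategies. By von Neumann's minimax theorem, a single randomized map has failure probability at most $(1+\sqrt{8m})\eta$ for every $y$. This map is $R_{a,k}$. Alice can find it by running Bob's decoder on every ordering of the unlabeled data and solving the resulting finite game.

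*Combining the rules.* There are $(m+1)^2$ pairs $(a,k)$, and $1+\sqrt{8m}\le2(m+1)$. So for every sorted labeled list, the probability that any $R_{a,k}$ fails is at most $2(m+1)^3\eta=\delta$. Alice chooses the string $\sigma$ that minimizes $b^*(a(\sigma),K_{|\sigma|})$ and runs $R_{a(\sigma),|\sigma|}$. If no rule fails, the stated inequality holds for that string, and hence for all strings. Averaging over the sorted list completes the proof. □

### 4.1 Lower bound

The function Coin cannot be replaced by anything substantially smaller. This holds against all prediction rules, and even when the strings name ordinary classifiers.

**Theorem 5** *(Lower bound).* Let $0\le a\le m$, $0\le b\le n$ and $K\ge1$ be integers. There are $K$ classifiers and a distribution $D$ such that, for every prediction rule,

$$\Pr\big(\text{some classifier has at most $a$ training errors, and }M\ge b\big)\ \ge\ \frac{\mathrm{Coin}(a,b,K)}{4(m+1)^2(n+1)}.$$

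Suppose that Alice wants to promise fewer than $b$ test errors whenever a $k$-bit blind description has at most $a$ training errors. Theorem 3 allows this when $\mathrm{Coin}(a,b,2^k)<\delta/(2(m+1)^3)$. Theorem 5 rules it out when $\mathrm{Coin}(a,b,2^k)>4(m+1)^2(n+1)\delta$.

*Proof.* We use two standard facts.

The first is Sion's minimax theorem [19]. If a continuous function is concave in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then the maximum over the first and the infimum over the second may be exchanged.

The second is that, for $V\sim\mathrm{Bin}(r,p)$ and an integer $0\le b\le r$,

$$\inf_{z>1}z^{-b}\,\mathbf Ez^V\le(r+1)\Pr(V\ge b). \tag{7}$$

If $b\le rp$, this holds because $V$ has a mode that is at least $b$. Otherwise the left side equals $e^{-r\,\mathrm{kl}(b/r\|p)}$, which is at most $(r+1)\Pr(V=b)$ [7, Theorem 11.1.4]. The same statement holds for lower tails by symmetry.

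*Choosing the distribution.* Use the parameters $\rho$, $\lambda=\rho\ln(1/\beta)$ and $\ln z$. The function

$$\ln\gamma=\rho\ln\frac{1+e^{-\lambda/\rho}}2$$

is convex in $(\rho,\lambda)$, since it is the perspective of a convex function. The logarithm of the expression in Definition 2 is

$$\rho\ln K+\lambda a-b\ln z+m\ln(1-\epsilon+\epsilon\gamma)+n\ln(1-\epsilon+\epsilon\zeta).$$

This is convex in the three parameters and concave in $\epsilon$. By Sion's theorem there is an $\epsilon$ for which $\mathrm{Coin}(a,b,K)=AB$, where

$$A=\inf_{\rho,\beta}(K\beta^{-a})^\rho\,\mathbf E\gamma^J,\qquad B=\inf_{z>1}z^{-b}\,\mathbf Ez^V,$$

with $J\sim\mathrm{Bin}(m,\epsilon)$ and $V\sim\mathrm{Bin}(n,\epsilon/2)$.

Let $X=\{0,1\}^K\cup\{\star\}$. The $i$th classifier outputs the $i$th coordinate of $x$, and outputs $0$ on $\star$. With probability $\epsilon$, the distribution $D$ draws a uniform $x\in\{0,1\}^K$ and an independent fair label. Otherwise it draws $(\star,0)$.

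For every rule, the number of errors on test examples other than $\star$ is distributed as $V$ and is independent of the training set. Put $\tau_j=\Pr(\mathrm{Bin}(j,1/2)\le a)$. Given that $j$ training examples differ from $\star$, some classifier has at most $a$ training errors with probability

$$1-(1-\tau_j)^K\ge\tfrac12\min(1,K\tau_j).$$

By (7), the probability in the theorem is therefore at least

$$\frac12\,\mathbf E\min(1,K\tau_J)\cdot\frac B{n+1}. \tag{8}$$

*Bounding $A$.* Let $\phi$ be the piecewise linear interpolation of $j\mapsto\ln\Pr(J=j)$ on the convex hull of the support of $J$. It is concave. Put $G(j)=\inf_{\rho,\lambda}(\rho\ln K+\lambda a+j\ln\gamma)$.

Bound the expectation in $A$ by $m+1$ times its largest term, and apply Sion's theorem again. This gives a real $j^*$ with

$$\ln A\le\ln(m+1)+\phi(j^*)+G(j^*).$$

One of $j=\lfloor j^*\rfloor$ and $j=\lceil j^*\rceil$ has $\phi(j)\ge\phi(j^*)$. Since $|\ln\gamma|\le\ln2$, it also has $G(j^*)\le G(j)+\ln2$. By the lower-tail form of (7),

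$$e^{G(j)}=\min\left(1,\ K\inf_\beta\beta^{-a}\left(\tfrac{1+\beta}2\right)^j\right)\le(m+1)\min(1,K\tau_j).$$

Hence

$$A\le2(m+1)^2\,\mathbf E\min(1,K\tau_J). \tag{9}$$

Substituting (9) into (8) proves the theorem. □

## 5 Comparison to standard bounds: quantitative results

### 5.1 The PAC-MDL bound

Let $h$ be the binary entropy in bits. For $\kappa>0$, let $q(a,\kappa)$ be the unique $q>2a$ with

$$q\,\big(1-h(a/q)\big)=\kappa.$$

Roughly, this is the number of coin flips that $\kappa$ bits can describe with $a$ errors.

**Corollary 6.** For a blind or open language, with probability at least $1-\delta$, the rule of Theorem 3 satisfies

$$\forall\sigma:\qquad \frac Mn\le\frac1{2m}\left(\sqrt{q\big(a(\sigma),\,|\sigma|+3L\big)}+\sqrt{L(1+m/n)}\right)^2.$$

*Proof.* Write $a=a(\sigma)$, $\kappa=|\sigma|+3L$ and $q=q(a,\kappa)$. Then $K_{|\sigma|}\le2^\kappa$. Take $\beta=a/(q-a)$, as a limit if $a=0$, and put $\ell=\ln\frac2{1+\beta}$. The definition of $q$ rearranges to $\kappa\ln2+a\ln(1/\beta)=q\ell$.

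Apply (2) with $\rho=x/\ell$. Using $\frac1{\ln(1+u)}\le\frac1u+\frac12$ and $\frac1{1-e^{-x}}\le\frac1x+1$, we get, for $0<x\le\ell$,

$$\frac Mn\le\frac{xq+L}{n\ln\left(1+\frac{2m}n(1-e^{-x})\right)}\le\frac1{2m}\left(q+\frac Lx\right)\left(1+\frac{xN}n\right).$$

The choice $x=\sqrt{Ln/(qN)}$ gives the claim. To see that it is allowed, put $d=1-2a/q$. Then $\ell=\ln(1+d)\ge d\ln2$, and $h(p)\ge4p(1-p)$ gives $\kappa\le qd^2$. So $\ell^2\ge3(\ln2)^2L/q\ge x^2$. □

For fixed $m/n$ and $L\ll|\sigma|\ll a\ll m$, Corollary 6 bounds the gap between the test and training error rates by $(1+o(1))\sqrt{a|\sigma|\ln2}/m$. The gap allowed by the hypergeometric bound of [2] is asymptotically $\sqrt{2(1+m/n)}$ times as large.

For very short blind descriptions, our logarithmic overhead can outweigh the gain. Alice can always evaluate both bounds at confidence parameter $\delta/2$ and use the labels with the better guarantee. She then loses at most one bit relative to [2].

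### 5.2 The Occam's Razor bound

When strings name classifiers, the method needs no unlabeled data.

**Theorem 7.** Fix $K$ classifiers, an integer $0\le a\le m$, a number $R\in(0,1/2]$, and parameters $\rho,\beta$. There is a learner that outputs a stochastic classifier such that, for every $D$,

$$\Pr\big(\text{some classifier has at most $a$ training errors, and the output has true error}\ge R\big)\le(K\beta^{-a})^\rho(1-2R+2R\gamma)^m.$$

Conversely, for some $K$ classifiers and some $D$, every learner has this probability at least $1/(4(m+1)^2)$ times the infimum of the right side over $\rho,\beta$.

*Proof.* Process the training examples in the order drawn, with the weights used for blind languages. Let $u_i(x,v)$ be the factor by which the average weight would be multiplied if the $i$th example were $(x,v)$. Let $f_i$ predict $1$ at $x$ with probability $c(0)/(c(0)+c(1))$, where $c(v)=1-u_i(x,v)^\rho$. Write $R_i$ for the true error of $f_i$.

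Since $c(0)+c(1)\ge2(1-\gamma)$, we have

$$\mathbf E\left[u_i(x_i,y_i)^\rho\mid\text{earlier examples}\right]\le1-2(1-\gamma)R_i.$$

The right side is positive because $\gamma>1/2$. So with $Z=\prod_iu_i(x_i,y_i)$, the ratio $Z^\rho/\prod_i(1-2(1-\gamma)R_i)$ has expectation at most $1$.

Output the uniform mixture of $f_1,\dots,f_m$. On the event in the theorem, $Z\ge\beta^a/K$. By the AM–GM inequality, the denominator is then at most $(1-2(1-\gamma)R)^m$. Markov's inequality gives the upper bound.

For the converse, use the construction of Theorem 5 with $\epsilon=2R$. Every classifier has true error at least $R$, and (9) holds for every $\epsilon$. □

At $\rho=1$, this is the Chernoff form of the Occam's Razor bound. For a comparison with online-to-batch conversion, take $a=0$, $K=2^k$ and $0<k/m<2R<1$. Whenever $\frac{k(1-2R)}{2R(m-k)}>\frac12$, optimizing the bound gives the exponent $m\,\mathrm{kl}(k/m\,\|\,2R)$. Inserting the online loss bound $k/2$ into the Chernoff inequality for bounded losses gives $m\,\mathrm{kl}(k/(2m)\,\|\,R)$. By joint convexity of $\mathrm{kl}$, that exponent is at most half as large.

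### 5.3 The Compression bound

Blum and Langford observe that their game handles sample compression imperfectly, because Bob must locate the $d$ retained examples among all $m+n$. In an open language he locates them among the $m$ training examples. The message then has $\lceil\log_2\binom md\rceil+d$ bits, whatever the size of the test set.

For a sample compression scheme, Alice can also do without unlabeled data. For general open languages she cannot, if she wants a logarithmic dependence on $1/\delta$.

**Proposition 8.** For every $m$, there is an open language with a single string, decoded from the training examples alone, with the following property. For every learner that outputs a classifier from the training set alone, there is a $D$ under which, with probability at least $1/(25m)$, the string has no training errors and the output has true error at least $1/4$.

*Proof.* Take items $1,\dots,Q$, where $Q$ is a large multiple of $4m$, and give them independent fair labels. Call a set of $m$ items *marked* if its sum is divisible by $4m$. Independently for each marked set, give its members random $m$-bit shares, uniform subject to their XOR being the set's label vector. An unlabeled example consists of an item and all of its shares. Let $D$ be uniform over the $Q$ resulting labeled examples.

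If the training items form a marked set $S$, Bob recovers their labels by taking an XOR. The probability of this tends to $1/(4m)$ as $Q\to\infty$.

Given such an $S$, a fresh item $w$ is congruent modulo $4m$ to no member of $S$ with probability at least $3/4$. In that case $S$ is the only marked subset of $S\cup\{w\}$. The visible shares of all other marked sets are uniform and independent of the labels. So the label of $w$ is independent of the training set and of $w$'s shares.

Given a marked training set, the expected true error is therefore at least $3/8$. It follows that the true error is at least $1/4$ with conditional probability at least $1/6$. Take $Q$ large, and fix the labels and shares by averaging. □

## 6 Discussion

We draw three conclusions.

1. **The value of a short description.** Up to polynomial factors in the confidence parameter, the worst case for the blind game is a mixture of obvious labels and fair coins. The PAC-MDL bound corresponds to the endpoint $\rho=1$ of the resulting family of bounds.
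2. **Symmetry is unnecessary.** Any method of compressing the training labels gives a test set guarantee, even a method tailored to the particular unlabeled training sample.
3. **The role of unlabeled data.** Bob does not need the test examples. By Proposition 8, Alice in general needs unlabeled data to reach high confidence.

Some questions remain. We do not know whether the additional $\log_2(1/\eta)$ bits charged for open languages are necessary. Our rule for those languages solves an exponentially large game, and it would be useful to identify decoders that admit an efficient rule. Finally, we have treated only binary labels and zero-one loss.
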